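# Time Lower Bounds for Invariant Second Order Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Agarwal, Cesa-Bianchi and Langford give an online learner that is invariant to linear transformations of the data and takes quadratic time per round. They also give sketched learners that take linear time and are not invariant. We prove that no deterministic algorithm combines linear time, invariance and optimal regret. On linear images of well-behaved data in $\mathbb R^d$, time $md$ per round forces regret $\tilde\Omega(d\sqrt{T/m})$, whereas quadratic time gives $O(\sqrt{dT})$. For $s$-sparse data of effective rank $k$, the optimal regret jumps by a factor $\tilde\Theta(\sqrt{d/s})$ at time $\Theta(ks)$, the cost of the sparse sketched update. The bounds are tight up to logarithmic factors, use no complexity conjecture, and allow unlimited memory.

## 1 Introduction

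Second order online learners are valued because a change of coordinates does not hurt them. The Online Newton Step [2] pays for this with order $d^2$ operations per round. Luo et al. [1] formalize the benefit by competing with all linear predictors whose predictions are bounded by $C$. For $L$-Lipschitz losses they prove a regret lower bound of $CL\sqrt{dT/2}$ and give a nearly matching quadratic time algorithm. They then reduce the time to $O(ms+m^2)$ on $s$-sparse examples with a sketch of size $m$.

The sketched guarantee depends on the spectrum of the data in the given coordinates, so invariance is lost. This raises the question: *how much time per round does an invariant regret guarantee require?* We answer it for deterministic learners, a class that contains every algorithm in [1]. There are three results.

**1. A trade-off between time and regret (Section 2).** With $\tau\ge d$ operations per round and $T\ge d^2$, the best invariant regret is $CL\sqrt{dT}\cdot\max\{1,d/\sqrt\tau\}$, up to a factor $O(\sqrt{\ln T})$. For linear time learners this raises the lower bound of [1] by about $\sqrt d$. For squared loss, regret $O(d\ln T)$ requires time $\Omega(d^2/\ln^2T)$. These bounds are on amortized time, and the learner only has to output one number per round.

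**2. A threshold at the cost of sparse sketching (Sections 2 and 3).** Suppose the examples are $s$-sparse and have rank essentially $k\le s/2$ in some coordinate system. Time $O(ks)$ gives regret $O(CL\sqrt{kT})$. With time $ks/32$, the regret is larger by a factor $\Omega(\sqrt{d/(s\ln T)})$. So an invariant learner that saves a constant factor on the sparse update of [1] loses a polynomial factor in regret.

**3. Finite precision (Section 4).** The results above count operations on real numbers, as [1] does. We also prove a cell-probe bound, which allows arbitrary bit manipulation. With words of $O(d\log d)$ bits and polynomial memory, $\tau$ probes per round force $\Omega(d^3/\tau)$ mistakes on noiseless data. Gaussian elimination makes at most $d$.

**Related work.** Invariance to rescaling of individual features is possible in linear time [3, 4]. The known algorithms that handle general linear maps take quadratic time [1, 4, 5]. Recent work removes the projection cost of the Online Newton Step but keeps its $d^2$ update [6, 7]. Chen et al. [8] show that sublinear regret, uniform over all features and comparators, is impossible for $d\ge2$. That obstacle is statistical and is absent from the data we use.

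The closest time lower bounds we know are those of Jiang, Peng and Weinstein [9] for dynamic least squares. They assume the online matrix-vector conjecture, require the solution vector as output, and need either deletions or high accuracy. They do not concern regret. The lower bounds in [10, 11, 12] restrict memory, which is free here.

Two of our ideas come from data structure lower bounds. The dimension count behind Theorem 1 descends from Frandsen, Hansen and Miltersen [13]. Theorem 3 fixes one set of cells that serves many queries over a large field, as in [14, 15]. Those works require exact algebraic outputs, such as a matrix-vector product. A regret guarantee prescribes no particular output, and most of our work goes into bridging this gap.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $e_i$ for the standard basis vectors. The columns of matrices $A,Z$ are $a_t,z_t$. A set or function is *tame* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This includes everything semialgebraic.

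## 2 Setup and an Optimal Trade-off

On round $t=1,\dots,T$ the learner sees $x_t\in\mathbb R^d$ and predicts $p_t\in\mathbb R$. It then receives a convex differentiable loss $\ell_t$ with $|\ell_t'|\le L$ on $[-C,C]$. As in [1], the regret is

$$R_T=\sum_t\ell_t(p_t)-\inf_{w\in\mathcal K}\sum_t\ell_t(w^\top x_t),\qquad \mathcal K=\{w:|w^\top x_t|\le C\text{ for all }t\}.$$

Our lower bounds use labels $y_t\in\{-1,0,1\}$ with either the *linear loss* $-Ly_tp$ or the *squared loss* $(p-Cy_t)^2$. We make one assumption on the data and one on the learner.

**Assumption 1 ($(k,s)$-regular data).** Every example has at most $s$ nonzero entries, and $x_1,\dots,x_d$ form a basis. Each later example $x_t=\sum_{i\le d}c_{t,i}x_i$ satisfies

$$\|z_t\|\le1\ \text{ for }\ z_t=(c_{t,1},\dots,c_{t,k}),\qquad \sum_{i>k}|c_{t,i}|\le 1/T.$$

Apart from sparsity, this condition is invariant under invertible linear maps. In the basis $x_1,\dots,x_d$, all examples have norm at most 2, and the eigenvalues of their second moment matrix beyond the $k$-th sum to at most $d$. An invariant learner does exactly as well on a regular sequence as on this benign version of it.

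**Assumption 2 (Deterministic learner with budget $\tau$).** Between rounds the learner keeps a finite, arbitrarily large array of real cells. In each round it executes a finite decision tree, which may depend on $t$ and on all problem parameters. A node does one of the following:

- reads a specified cell;
- writes to a specified cell a tame function of the values seen in this round;
- branches on a tame condition on those values;
- outputs a tame function of those values as $p_t$.

The learner sees $x_t$ for free. After predicting it also sees $\ell_t'(p_t)$ and the label, if there is one. On every regular sequence it makes at most $\tau T$ reads in total.

Only reads are charged. A real RAM program that uses arithmetic, roots, $\exp$, $\log$, comparisons and integer addressing, and takes $\tau$ amortized steps per round, unrolls into such trees with budget $O(\tau)$. Eigendecompositions with semialgebraic tie-breaking are free.

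**Theorem 1.** *Let $k,s,d,\tau,T$ be positive integers with $2k\le s\le d$, $s\le\tau\le ks/32$ and $T\ge3d$. Put*

$$\Gamma=\frac1{6400}\min\Big\{T,\ k\sqrt{\frac{dT}{\tau\ln T}}\Big\}.$$

*For every learner with budget $\tau$, some $(k,s)$-regular sequence with linear losses gives $R_T\ge CL\,\Gamma$. Likewise, some $(k,s)$-regular sequence with squared losses gives $R_T\ge C^2\Gamma^2/T$.*

Gradient descent in the right basis, with mini-batches when time is short, matches the first bound.

**Theorem 2.** *On $(k,s)$-regular data, budget $4ks$ suffices for $R_T\le CL(\sqrt{kT}+d+1)$. For $8s\le\tau\le kd$, budget $\tau$ suffices for*

$$R_T\le CL\big(3k\sqrt{dT/\tau}+d+1\big).$$

*Apart from one matrix inversion, both algorithms use an amortized number of arithmetic operations proportional to their budget.*

To interpret these bounds, let $T\ge d^2$. For dense data take $s=d$ and $k=\lfloor d/2\rfloor$. If a learner with budget $\tau\ge d$ guarantees regret $\rho\,CL\sqrt{dT}$, where $\rho\ge1$, then

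$$\tau=\Omega\Big(\frac{d^2}{\rho^2\ln T}\Big).$$

If it guarantees regret $O(C^2d\ln T)$ for squared loss, as the Online Newton Step does in the basis $x_1,\dots,x_d$, then $\tau=\Omega(d^2/\ln^2T)$.

For sparse data, the optimal regret is $O(CL\sqrt{kT})$ at budget $4ks$. At budget $\lfloor ks/32\rfloor$, for $k\ge32$, it is $\Omega\big(CL\sqrt{kT}\sqrt{d/(s\ln T)}\big)$.

Theorem 1 has two limitations. First, it gives no bound on the condition number of the hard data. It therefore does not exclude fast algorithms whose regret grows with the condition number.

Second, determinism is necessary. For linear losses fixed in advance, the prediction of unclipped gradient descent is proportional to a sum of terms $y_{t'}z_{t',i}z_{t,i}$. One randomly sampled term, rescaled, is an unbiased estimate that costs $O(s)$ reads. Private coins thus give expected regret $O(CL(\sqrt{kT}+d))$ with budget $O(s)$.

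## 3 Lower Bound via Blind Subspaces

We hide the useful part of each example under a huge vector that the comparator annihilates. Removing this vector requires a matrix $U$, and the learner cannot read enough of $U$ during a short window of rounds. We show that the adversary can then repeat nearly the same signal throughout the window without the learner profiting from it.

**Parameters.** Set

$$r=s-k,\quad h=\Big\lfloor\frac{d-k}{r}\Big\rfloor,\quad n=hr,\quad \nu=\Big\lfloor\frac{kr}{16\tau}\Big\rfloor,\quad b=h\nu,\quad q=4b\tau,\quad J=\Big\lfloor\frac{T-d}{b}\Big\rfloor .$$

The hypotheses of Theorem 1 give $k\ge32$, $r\ge s/2$, $n\ge d/4$ and $1\le\nu\le r/2$. In particular $b\le d/2$, and

$$b\ge\frac{kd}{128\tau},\qquad q\le\frac{khr}{4},\qquad Jb\ge\frac T2. \tag{1}$$

**The examples.** Split the coordinates into a head of size $k$, then $h$ blocks of size $r$, and a remainder. We write a vector that vanishes on the remainder as a pair in $\mathbb R^k\times\mathbb R^n$.

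Fix $U\in[0,1]^{k\times n}$ and $K\ge1$. The first $d$ examples have label 0. They are $(e_i,0)$ for $i\le k$, then $KrT\,(Ue_i,e_i)$ for $i\le n$, then the unit vectors of the remainder. Next come $J$ *windows* of $b$ rounds. Any leftover rounds have example 0 and label 0.

In each window, $\nu$ rounds are assigned to each block. Let $i(t)$ be the block of round $t$. A *mask* is a matrix $A\in\mathbb R^{n\times b}$ whose column $a_t$ is supported on block $i(t)$. Given a mask with entries in $[0,1]$ and a *signal* $Z\in\mathbb R^{k\times b}$ with $\|z_t\|\le1$, the examples of the window are

$$x_t=(KUa_t+z_t,\ Ka_t). \tag{2}$$

Every such sequence is $(k,s)$-regular, and $z_t$ is the vector in Assumption 1. The comparator $w=(v,-U^\top v)$ predicts $v_1,\dots,v_k$ on the first $k$ examples, 0 on the next $d-k$, and $v^\top z_t$ on (2).

**What the learner cannot see.** Call a tuple $\mathcal V=(V_1,\dots,V_h)$ of subspaces of $\mathbb R^k$ *small* if $\sum_i\dim V_i\le kh/2$. Define

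$$\mathcal Z(\mathcal V)=\{Z\in\mathbb R^{k\times b}:\ z_t\perp V_{i(t)}\text{ and }\|z_t\|\le1/2\text{ for all }t\}.$$

To first order, reading $q$ cells leaves $U$ undetermined along a subspace $\mathcal D$ of codimension at most $q$. Moving $U$ by $D/K$ changes the examples as the signal $DA$ would. It is not enough that these signals form a large space, since the adversary needs nearly parallel columns. The next lemma shows that the space contains a product of large subspaces.

**Lemma 1.** *Let $\mathcal D\subseteq\mathbb R^{k\times n}$ be a subspace of codimension at most $q$. There is a nonzero polynomial of degree at most $kb$ on the space of masks with the following property. For every mask $A$ at which it does not vanish, some small $\mathcal V$ satisfies $\mathcal Z(\mathcal V)\subseteq\{DA:D\in\mathcal D\}$.*

An actual learner is nonlinear, knows $K$, and chooses its reads after seeing the examples. The next lemma handles all three. We say that the learner *errs* on round $t$ if $y_tp_t\le0$.

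**Lemma 2.** *Fix a learner and $\varepsilon\in(0,1/2]$. There are $U$ and $K$ such that, for every window and every content of the memory at its start, one of the following holds. All masks below have entries in $[0,1]$.*

*(a) For some labels $y\in\{\pm1\}^b$, some mask and the signal 0, the learner errs on every round of the window and makes more than $q$ reads.*

*(b) There are labels $y\in\{\pm1\}^b$ and a small $\mathcal V$ with the following property. For every $\bar Z\in\mathcal Z(\mathcal V)$, some mask and some signal $Z$ with $\|Z-\bar Z\|\le\varepsilon$ make the learner err on every round of the window.*

The budget allows case (a) in at most half of the windows. In case (b) the adversary can move $\sum_ty_tz_t$ a distance of order $b$, where independent labels would move it only $\sqrt b$. Appendix D turns this into regret of order $\sqrt{kbT/\ln T}$ at long horizons.

## 4 Finite Precision

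Assumption 2 excludes digit extraction from reals of unbounded precision. To show that such operations do not remove the difficulty, we turn to the cell-probe model. The memory has $S\ge2$ cells of $W$ bits, the current example is free, and the learner may compute arbitrary functions.

Call a sequence *noiseless* if $x_t\in\{0,\dots,2^W-1\}^d$ and $y_t=w_*^\top x_t\in\{\pm1\}$ for some $w_*\in\mathbb R^d$. Gaussian elimination predicts $y_t$ exactly unless $x_t$ increases the rank, so it errs at most $d$ times.

**Theorem 3.** *Let $d$ be even, let $\tau$ be an integer with $d\le\tau\le d^2/400$, and let $W\ge d\log_2S$. There is a horizon $T=\Theta(d^3/\tau)$ with the following property. Every deterministic learner that makes at most $\tau T$ reads on each noiseless sequence errs on at least $T/2$ rounds of some noiseless sequence.*

Since $Cw_*\in\mathcal K$, this gives squared loss regret $\Omega(C^2d^3/\tau)$. Unlike Theorem 1, it concerns a single horizon.

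## A Proof of Theorem 2

Predict 0 on the first $d$ rounds, which costs regret at most $CLd$, and store the examples. Then compute the first $k$ rows $B$ of $[x_1\cdots x_d]^{-1}$, using at most $2sd$ reads. From now on $z_t=Bx_t$.

Run gradient descent [16] on $v\in\mathbb R^k$, starting at 0. Let $\tilde p_t=v^\top z_t$ and predict $p_t$, the clipping of $\tilde p_t$ to $[-C,C]$. Following the gradient correction of [17], set $g_t=\ell'_t(p_t)$ if $\ell'_t(p_t)(\tilde p_t-p_t)\ge0$, and $g_t=0$ otherwise. In both cases

$$\ell_t(p_t)-\ell_t(u)\le g_t(\tilde p_t-u)\qquad\text{for all }|u|\le C.$$

After each batch of $\beta$ rounds, subtract $\eta\sum g_tz_t$ from $v$, where the sum is over the batch.

For $w\in\mathcal K$, let $v_*=(w^\top x_i)_{i\le k}$. Then $\|v_*\|\le C\sqrt k$, and $|w^\top x_t-v_*^\top z_t|\le C/T$ for $t>d$. Telescoping $\|v-v_*\|^2$ gives

$$R_T\le CL(d+1)+\frac{C^2k}{2\eta}+\frac{\eta L^2\beta T}{2}=CL\big(d+1+\sqrt{k\beta T}\big)$$

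for $\eta=(C/L)\sqrt{k/(\beta T)}$.

With $\beta=1$, a round reads $v$ and $s$ columns of $B$. The budget is at most $ks+k+2s\le4ks$.

For the second claim, store $B^\top v$ and the batch sum $\sum g_tx_t$. A round costs $2s$ reads, and the end of a batch costs at most $3kd$. With $\beta=\lceil6kd/\tau\rceil\le7kd/\tau$, the budget is at most $4s+\tau/2\le\tau$. ∎

## B Proof of Lemma 1

Let $\mathcal W=\mathcal D^\perp$, so $\dim\mathcal W\le q$. Since $\langle DA,Y\rangle=\langle D,YA^\top\rangle$, the orthogonal complement of $\{DA:D\in\mathcal D\}$ is

$$\mathcal Y(A)=\{Y\in\mathbb R^{k\times b}:YA^\top\in\mathcal W\}.$$

This is the kernel of the map that sends $Y$ to the projection of $YA^\top$ onto $\mathcal D$. The matrix of this map has $kb$ columns, and its entries are linear in $A$. Take as our polynomial a largest minor that is not identically zero on masks, or the constant 1 if there is none.

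Suppose this polynomial does not vanish at $A$. The rank is then constant near $A$, so each $Y\in\mathcal Y(A)$ extends to a smooth function $A'\mapsto Y(A')\in\mathcal Y(A')$. Fix a round $t$ and a coordinate $l$ in block $i(t)$. Differentiate the relation $Y(A')A'^\top\in\mathcal W$ with respect to entry $(l,t)$ of $A'$. This gives

$$(Ye_t)e_l^\top+\dot YA^\top\in\mathcal W \tag{3}$$

for some matrix $\dot Y$.

Let $\Theta$ be the orthogonal projection of $\mathbb R^n$ onto the complement of the columns of $A$. It is block diagonal. Its range $E_i$ within block $i$ has dimension at least $r-\nu\ge r/2$. Multiplying (3) by $\Theta$ on the right removes the second term, so $(Ye_t)e_l^\top\Theta\in\mathcal W\Theta$.

Let $V_i$ be the span of the vectors $Ye_t$ with $Y\in\mathcal Y(A)$ and $i(t)=i$. We have shown that $\mathcal W\Theta$ contains the direct sum $\bigoplus_iV_i\otimes E_i$. By (1),

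$$\frac r2\sum_i\dim V_i\le q\le\frac{khr}{4},$$

so $\mathcal V$ is small. Every $Z\in\mathcal Z(\mathcal V)$ is orthogonal to $\mathcal Y(A)$, column by column. Hence $Z=DA$ for some $D\in\mathcal D$. ∎

## C Proof of Lemma 2

Tame sets are closed under first-order definitions. They form an o-minimal structure [18], which gives the following standard facts [19, Chapters 3, 6, 7].

- **(T1)** A tame set $E\subseteq\mathbb R^a\times\mathbb R^{a'}$ contains the graph of a tame function defined on its projection to $\mathbb R^a$.
- **(T2)** Tame sets are Borel. A tame function is defined and $C^1$ on a neighborhood of almost every point of its domain.
- **(T3)** In a tame family of subsets of $\mathbb R$, the number of connected components is bounded.

**Lemma 3.** *Let $E(K)\subseteq[0,1]^a$ be a tame family and let $\gamma>0$. There is $\rho>0$, independent of $K$, such that $E(K)$ contains a closed ball of radius $\rho$ whenever its volume is at least $\gamma$.*

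*Proof.* Put $E_0=E(K)$ and $E_i=\{u:u+[-\rho,\rho]e_i\subseteq E_{i-1}\}$. These are tame families in $(K,\rho)$. By (T3), they meet each axis-parallel line in at most $M$ components, for some $M$ independent of $K$ and $\rho$. By Fubini's theorem, each step removes volume at most $2M\rho$. If $2aM\rho<\gamma$, then $E_a$ is nonempty. Each of its points is the center of a cube of side $2\rho$ inside $E(K)$. ∎

**Step 1: runs.** A *run* $\pi$ consists of a window, labels $y\in\{\pm1\}^b$, and a path through the tree of each round of that window. Let $N$ be the total number of runs, which is finite. Call a run *cheap* if it has at most $q$ reads.

For a cheap run $\pi$, let $\mu\in\mathbb R^q$ list the contents, at the start of the window, of the cells it reads, padded with zeros. Let $\mathcal I(\pi,\mu)$ be the set of example matrices on which the learner, given the labels $y$, follows $\pi$ and errs on every round. This set depends on the memory only through $\mu$. Composing the functions along the paths shows that it is a tame family in $\mu$.

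Let $\mathcal G$ be the grid of masks whose free entries range over a fixed set of $kbN+1$ points in $[0,1]$. Call $\mathcal A\subseteq\mathcal G$ *dense* if $|\mathcal A|\ge|\mathcal G|/N$. By the Schwartz–Zippel lemma, no nonzero polynomial of degree at most $kb$ vanishes on all of a dense set.

Say that $(\pi,\mu)$ is *blind* at $(U,K)$ if there is a small $\mathcal V$ with the following property. For every $\bar Z\in\mathcal Z(\mathcal V)$ there are $A\in\mathcal G$ and $Z$ such that

$$\|Z-\bar Z\|\le\varepsilon\quad\text{and}\quad(KUA+Z,\,KA)\in\mathcal I(\pi,\mu).$$

Representing subspaces by projection matrices shows that blindness is a tame condition on $(\mu,U,K)$. We will prove the following.

**Claim.** *There are $U\in[0,1]^{k\times n}$ and $K\ge1$ such that, for every cheap $\pi$, every $\mu$ and every dense $\mathcal A$, the condition*

$$(KUA,\,KA)\in\mathcal I(\pi,\mu)\quad\text{for all }A\in\mathcal A \tag{4}$$

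*implies that $(\pi,\mu)$ is blind at $(U,K)$.*

The claim implies Lemma 2. Fix a window and a memory content. For each $A\in\mathcal G$, simulate the window with signal 0, choosing each label after the prediction so that the learner errs. If some resulting run is not cheap, (a) holds. Otherwise a dense set of masks shares one cheap run. Then (4) holds, and blindness gives (b).

**Step 2: a uniform version of Lemma 1.** We show that some $\Lambda\ge1$ has the following property. For every dense $\mathcal A$ and every $\mathcal D$ of codimension at most $q$, there are $A\in\mathcal A$ and a small $\mathcal V$ such that each $\bar Z\in\mathcal Z(\mathcal V)$ admits

$$D\in\mathcal D\quad\text{with}\quad\|D\|\le\Lambda,\qquad\|DA-\bar Z\|\le\varepsilon/2. \tag{5}$$

For a single subspace $\mathcal D_0$, Lemma 1 gives $A\in\mathcal A$, a small $\mathcal V$, and exact solutions. Since $\mathcal Z(\mathcal V)$ is bounded, these solutions can be chosen with bounded norm. Their orthogonal projections onto $\mathcal D$ satisfy (5) for all $\mathcal D$ in a neighborhood of $\mathcal D_0$. The Grassmannians are compact and there are finitely many $\mathcal A$, so one $\Lambda$ works for all.

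**Step 3: a ball on which the memory has nearly flat fibers.** Suppose the claim is false. For each cheap $\pi$ and dense $\mathcal A$, consider the pairs $(U,K)$ for which some $\mu$ satisfies (4) while $(\pi,\mu)$ is not blind. By (T1), a tame function $f_{\pi,\mathcal A}(U,K)$ selects such a $\mu$. For every $K\ge1$, the domains of the functions $f_{\pi,\mathcal A}(\cdot,K)$ cover $[0,1]^{k\times n}$.

Partition the orthogonal projections of $\mathbb R^{k\times n}$ with corank at most $q$ into finitely many semialgebraic pieces $\mathcal P$. Choose each piece to have constant rank and operator norm diameter at most

$$\delta=\frac{\varepsilon}{2\Lambda\sqrt{rb}}.$$

Let $E_{\pi,\mathcal A,\mathcal P}(K)$ be the set of $U$ satisfying two conditions:

- $f_{\pi,\mathcal A}(\cdot,K)$ is defined and $C^1$ near $U$;
- the projection $\Pi(U)$ onto the kernel of its differential lies in $\mathcal P$.

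The kernel has codimension at most $q$ because $f_{\pi,\mathcal A}$ takes values in $\mathbb R^q$.

These are finitely many tame families. By (T2), they cover almost all of the cube for every $K$. By Lemma 3, there is $\rho>0$, independent of $K$, such that one of them contains a closed ball of radius $\rho$. Fix $K>\max\{1,\Lambda/\rho\}$ and such a ball. Let $U$ be its center, let $f=f_{\pi,\mathcal A}(\cdot,K)$ be the corresponding function, and put $\mu=f(U)$.

**Step 4: moving along a fiber.** Apply Step 2 to $\mathcal A$ and the range $\mathcal D$ of $\Pi(U)$, obtaining $A$ and $\mathcal V$. Given $\bar Z\in\mathcal Z(\mathcal V)$, take $D$ as in (5).

On the ball, the differential of $f$ is continuous and has constant rank, so $\Pi$ is continuous. By Peano's theorem the equation

$$\dot\varphi=\Pi(\varphi)D/K,\qquad \varphi(0)=U$$

has a solution on $[0,1]$. The solution stays in the ball because its speed is at most $\Lambda/K<\rho$.

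Put $U'=\varphi(1)$. The function $f$ is constant along the solution, so $f(U')=\mu$. Since $\Pi(U)D=D$, we also have $\|K(U'-U)-D\|\le\delta\Lambda$.

By the definition of $f$, condition (4) holds for $U'$ with this same $\mu$. Setting $Z=K(U'-U)A$, we get

$$(KUA+Z,\,KA)=(KU'A,\,KA)\in\mathcal I(\pi,\mu).$$

Since $\|A\|\le\sqrt{rb}$, we have $\|Z-\bar Z\|\le\delta\Lambda\sqrt{rb}+\varepsilon/2=\varepsilon$. Thus $(\pi,\mu)$ is blind at $(U,K)$, contradicting $\mu=f(U)$. ∎

## D Proof of Theorem 1

Take $U$ and $K$ from Lemma 2 with $\varepsilon=1/(128T)$. We generate the sequence at random and then fix one outcome.

**The adversary.** Start with $\theta_0=0\in\mathbb R^k$. At the start of window $j$, apply Lemma 2 to the learner's current memory.

- If (a) holds, play the window it provides and set $P_t=0$ for its rounds.
- Otherwise take $y$ and $\mathcal V$ from (b). Let $P_t$ be the orthogonal projection onto $(V_{i(t)}+\mathbb R\theta_{j-1})^\perp$.

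Draw a fresh $g_j$ uniformly from $\{\pm1/(2\sqrt k)\}^k$ and put $\bar z_t=y_tP_tg_j$. In the second case $\bar Z\in\mathcal Z(\mathcal V)$, and we play the window that (b) provides for it. In both cases set

$$Q_j=\frac1b\sum_{t\text{ in window }j}P_t,\qquad\theta_j=\theta_{j-1}+Q_jg_j.$$

Write $\theta=\theta_J$. On every outcome the sequence is regular and $y_tp_t\le0$ for all $t$. Over the rounds in windows, $\|z_t-\bar z_t\|\le\varepsilon$ and $\sum_ty_t\bar z_t=b\theta$.

**The signal accumulates.** The learner makes at most $\tau T\le qJ/2$ reads, so at least $J/2$ windows use the second case. In such a window, $\operatorname{tr}Q_j\ge k/2-1\ge k/4$. Hence, given the past,

$$\mathbb E\|Q_jg_j\|^2=\frac{\operatorname{tr}Q_j^2}{4k}\ge\frac{(\operatorname{tr}Q_j)^2}{4k^2}\ge\frac1{64}.$$

Each increment is orthogonal to $\theta_{j-1}$, so $\mathbb E\|\theta\|^2\ge J/128$. Also $\|\theta\|\le J/2$, which gives $|\theta^\top(z_t-\bar z_t)|\le1/256$. Define $G=\sum_ty_t\theta^\top z_t$, summed over the rounds in windows. Then

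$$\mathbb E\,G\ge\frac{Jb}{128}-\frac{Jb}{256}\ge\frac{T}{512}. \tag{6}$$

**The comparator's predictions are bounded.** For $t$ in window $j$, we have $P_t\theta_{j-1}=0$, so

$$y_t\,\theta^\top\bar z_t=(Q_jg_j)^\top P_tg_j+\sum_{j'>j}(Q_{j'}g_{j'})^\top P_tg_j .$$

The first term has absolute value at most $1/4$. If a vector $u$ of norm at most 1 is determined before $g_{j'}$ is drawn, then, given the past,

$$\mathbb E\exp(\lambda u^\top Q_{j'}g_{j'})\le\exp\big(\lambda^2/(8k)\big)\qquad\text{for all }\lambda\in\mathbb R.$$

So the sum over $j'>j$ is sub-Gaussian with variance proxy $J/(4k)$. The same holds for each coordinate of $\theta$. There are at most $T$ such variables in all. Put

$$H=\tfrac14+\max\Big\{\|\theta\|_\infty,\ \max_t|\theta^\top\bar z_t|\Big\}.$$

The sub-Gaussian maximal inequality, $J\le T/b$ and (1) give

$$\mathbb E\,H\le\frac12+\sqrt{\frac{J\ln(2T)}{2k}}\le\frac12+\frac{12}{k}\sqrt{\frac{\tau T\ln T}{d}}. \tag{7}$$

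**The regret.** By (6) and (7), $\mathbb E[G-\Gamma H]\ge0$. Fix an outcome with $G\ge\Gamma H$. Let $v=C\theta/H$ and $w=(v,-U^\top v)$. The definition of $H$ gives $\|v\|_\infty\le C$ and $|v^\top z_t|\le C$. Thus

$$w\in\mathcal K,\qquad\sum_ty_tw^\top x_t\ge C\Gamma.$$

Because $y_tp_t\le0$, both losses satisfy $\ell_t(p_t)\ge\ell_t(0)$. For linear losses this gives $R_T\ge CL\Gamma$. The same bound holds if the linear loss is made nonnegative by flattening it smoothly for $y_tp>C$ and adding a constant.

For squared losses, compare with $\lambda w\in\mathcal K$, where $\lambda=\Gamma/T\le1$. Then

$$R_T\ge\sum_t\big(2C\lambda y_tw^\top x_t-\lambda^2(w^\top x_t)^2\big)\ge2C^2\lambda\Gamma-\lambda^2C^2T=\frac{C^2\Gamma^2}{T}.\qquad∎$$

## E Proof of Theorem 3

In this section set

$$n=d/2,\quad J=\lfloor n/4\rfloor,\quad b=\lfloor n^2/(100\tau)\rfloor,\quad q=2b\tau,\quad T=Jb.$$

Then $n\ge200$, $1\le b\le n/200$, $q\le n^2/50$ and $T=\Theta(d^3/\tau)$. Choose a prime $P\in[2^{W/5},2^{W/4}]$ and let $[P]=\{0,\dots,P-1\}$.

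Divide time into $J$ windows of $b$ rounds. Within a window, the *truncated* learner imitates the learner until it is about to make read number $q+1$. It then predicts 0 for the rest of the window.

**Weak matrices.** Fix $U\in[P]^{n\times n}$, a window and a memory content. Say that $z\in\mathbb Z^n$ *fools* the learner if there are $a_t\in[P]^n$ and labels $y_t\in\{\pm1\}$ such that the examples

$$(Ua_t+y_tz,\ a_t),\qquad t=1,\dots,b,$$

have entries in $[0,2^W)$ and make the truncated learner err on every round.

Call $U$ *weak* if, for some window and memory content, all fooling vectors lie modulo $P$ in a subspace $F\subseteq\mathbb F_P^n$ of dimension at most $J$.

Suppose $U$ is not weak. In each window we can then play a fooling vector that is independent, modulo $P$, of those played before. These vectors $z^{(1)},\dots,z^{(J)}$ are also independent over $\mathbb R$, so some $v$ satisfies $v^\top z^{(j)}=1$ for all $j$. The sequence is noiseless with $w_*=(v,-U^\top v)$. At most $J/2$ windows have more than $q$ reads, and in the others the learner errs on every round. It remains to show that some $U$ is not weak.

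**Certificates.** Let $U$ be weak, and fix a window, a memory content and a subspace $F$ witnessing this. For each $A\in[P]^{n\times b}$, run the truncated learner on the examples $(Ua_t,a_t)$, choosing labels so that it errs. The entries of these examples are at most $nP^2<2^W$.

Classify $A$ by the labels, the list of addresses read (padded to length $q$), and the offsets $c_t=a_t-y_ty_1a_1$. There are at most $2^bS^q(2P)^{n(b-1)}$ classes. Moreover,

$$q\log_2S+(n+1)b\le\frac{nW}{100}+\frac{nW}{200}\le\frac n4\log_2P.$$

So some class has at least $P^{3n/4}$ members. Its members have distinct first columns $a_1$, which therefore span a subspace $E_U\subseteq\mathbb F_P^n$ of dimension at least $3n/4$.

The *certificate* of $U$ consists of the following data for this class. Lengths are in units of $n^2\log_2P$ bits.

| Data | Length at most |
|---|---|
| The subspace $F$ | 0.25 |
| The addresses and their contents at the start of the window | 0.20 |
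| The vectors $c_t$ and $Uc_t$, each entry having at most $P^4$ possible values | 0.04 |
| The window index and the labels | 0.01 |

Thus there are at most $P^{n^2/2}$ certificates.

**Few matrices share a certificate.** Let $U$ and $U'$ be weak with the same certificate, and let $A$ belong to the class chosen for $U$. Present the examples $(Ua_t,a_t)$ and their labels to the truncated learner, started from the memory content fixed for $U'$. The cells it reads have the same contents as before, so it again errs on every round. Since $Uc_t=U'c_t$,

$$Ua_t=U'a_t+y_tz\qquad\text{for }z=y_1(U-U')a_1.$$

So $z$ is a fooling vector for $U'$, and it lies in $F$ modulo $P$. Hence $U-U'$ maps $E_U$ into $F$.

For fixed $U$, this imposes at least $(3n/4)^2$ independent linear conditions on $U'$ over $\mathbb F_P$. Each certificate therefore belongs to at most $P^{7n^2/16}$ matrices. The number of weak matrices is at most $P^{15n^2/16}<P^{n^2}$. ∎
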